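\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vres}{v_{\mathrm{res}}}
\newcommand{\vthr}{v_{\mathrm{thr}}}
\newcommand{\kb}{\bar k}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\textbf{A Chebyshev ladder of reset-induced canards}\\
\textbf{in an adaptive integrate and fire model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the adaptive integrate and fire (AIF) model $v'=|v|-w+I$, $w'=-\eps w$, with reset $(\vthr,w)\mapsto(\vres,w+k)$, where $I>0$ and $0<\vres<\vthr$. Desroches, Kowalczyk and Rodrigues found that canards organise the passage from bursts with $N$ resets to bursts with $N+1$ resets. They left its last, possibly chaotic, stage undetermined. We ask which attractors occupy this stage, and in what proportions. For fixed $N\ge2$ and small $\eps$, we prove that it is governed by the M\"obius map $y\mapsto\nu-1/y$. The slow manifolds connect at parameter values $k_1>k_2>\cdots\to k_\infty$, and $(k_1-k_n)/(k_1-k_\infty)\to\cos(\pi/(n+1))$ as $\eps\to0$, uniformly in $n$. Apart from finitely many values of $\vres/I$, all but an exponentially small fraction of $(k_\infty,k_1)$ is filled by periodic windows, one between each pair $k_{n+1},k_n$. In that window, almost every orbit from the reset line converges to a cycle made of $n$ bursts with $N+1$ resets and one longer burst. Finally, we compute the topological entropy in each window. For $N=2$ and $\vres<(1+\sqrt5)I$, the whole change of entropy in the transition takes place along this ladder of windows.
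\end{abstract}

%---------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%---------------------------------------------------------------
A reset rule can give complicated behaviour to a very simple differential equation. In neuroscience this is the principle of \textit{integrate and fire (IF) models}, where each spike is replaced by an instantaneous jump of the membrane potential. When a slow adaptation variable is added, as in the Izhikevich model~\cite{izh}, the resets can group into \textit{bursts}. The \textit{adaptive integrate and fire (AIF) model} of~\cite{kk,ctw} does this with a piecewise-linear vector field.

The number of spikes in a burst changes through \textit{spike-adding transitions}. In smooth bursters these involve chaotic dynamics~\cite{terman,scully} and \textit{canards}~\cite{carter}, that is, solutions which stay near a repelling slow manifold for a long time~\cite{bcdd}. In planar IF models they can be studied with the one-dimensional \textit{adaptation map} of Touboul and Brette~\cite{tb}. For smooth convex nonlinearities, Rubin, Signerska-Rynkowska, Touboul and Vidal~\cite{rstv} proved that the period-incrementing structure of the singular limit of this map persists for small $\eps$, and they analysed chaos at the transitions.

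Our starting point is the work of Desroches, Kowalczyk and Rodrigues~\cite{dkr} on the AIF model. They showed that a reset can put an orbit on the repelling slow manifold, and they related the resulting canard cycles to spike-adding. They summarise the transition from two to three resets by the symbol
\[
2\leftrightarrow(4)(\cdot)\leftrightarrow3 .
\]
A $4$-reset cycle comes first, and the dot stands for a chaotic attractor which may follow it.

In the present work we ask what the dot contains: \textit{which attractors occur there, and what share of the parameter interval does each of them take?} To our knowledge, this quantitative question has not been considered for IF models. The answer is explicit. Take the values of $I$, $\vres$ and $\vthr$ used in~\cite{dkr} and let $\eps\to0$. One half of the interval is then taken by a stable cycle which alternates bursts of $3$ and $4$ resets. It is followed by the patterns $(3,3,4)$, $(3,3,3,4)$, and so on, and the changes of pattern occur at the relative positions
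\[
\cos\frac\pi2=0,\qquad\cos\frac\pi3=\frac12,\qquad\cos\frac\pi4=\frac{\sqrt2}2,\qquad
\cos\frac\pi5=\frac{1+\sqrt5}4,\qquad\dots
\]
Chaotic attractors are confined to an exponentially small fraction of the interval. The numbers above are the largest zeros of the Chebyshev polynomials of the second kind, so we call this structure a \textit{Chebyshev ladder}. We prove that the same positions occur for every $N\ge2$, $I>0$ and $0<\vres<\vthr$, and we identify the stable cycles under a non-resonance condition.

The paper proceeds as follows. Section~\ref{sec:model} derives the adaptation map and its slow-fast estimates. Section~\ref{sec:ladder} states and proves the main result, Theorem~\ref{thm:main}, and then treats the entropy and the case $N=2$. Section~\ref{sec:comp} compares the ladder with known structures in smooth systems, and Section~\ref{sec:conc} lists what remains open.

%---------------------------------------------------------------
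\section{The AIF model and its slow-fast analysis}
\label{sec:model}
%---------------------------------------------------------------
\subsection{The model and its adaptation map}
We consider the system
\begin{equation}\label{eq:model}
v'=|v|-w+I,\qquad w'=-\eps w,\qquad (\vthr,w)\longrightarrow(\vres,w+k),
\end{equation}
for $w>0$, $k>0$ and $0<\eps<1$. The parameters $I>0$ and $0<\vres<\vthr$ are fixed throughout. Put
\[
c=\vres+I,\quad H=\vthr+I,\quad c_+=(1+\eps)c,\quad H_+=(1+\eps)H,\quad I_\pm=(1\pm\eps)I .
\]
Between resets, the quantities
\begin{equation}\label{eq:integrals}
\big((1+\eps)(v+I)-w\big)\,w^{1/\eps}\quad(v\ge0),\qquad
\big(w-(1-\eps)(I-v)\big)\,w^{-1/\eps}\quad(v\le0)
\end{equation}
are conserved. Their zero sets are the repelling slow manifold $S_\eps^+$ and the attracting slow manifold $S_\eps^-$, respectively. The first meets the reset line at $w=c_+$.

The \textit{flight} from $w$ is the orbit segment from $(\vres,w)$ to the threshold. We denote its end point by $(\vthr,G(w))$, so that the adaptation map is
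\[
\Phi(w)=G(w)+k .
\]
The function $G$ does not depend on $k$. A flight is \textit{direct} if it stays in $\{v\ge0\}$, and \textit{indirect} otherwise. For $b\in[I_-,I]$, let $g(b)$ be the value of $w$ at which the orbit of $(0,b)$ reaches the threshold. The orbit which follows $S_\eps^-$ reaches it at $p=g(I_-)$.

\begin{proposition}\label{prop:exact}
Every flight reaches the threshold, and $G(w)<c$. There is $w_g\in(c,c_+)$, with $c_+-w_g\le\eps I(I/c)^{1/\eps}$, such that the flight from $w$ is direct exactly when $w\le w_g$. In that case
\begin{equation}\label{eq:direct}
(H_+-G)\,G^{1/\eps}=(c_+-w)\,w^{1/\eps}.
\end{equation}
An indirect flight enters $\{v<0\}$ at a height $a>I$ and leaves it at a height $b\in(I_-,I)$. Then $G=g(b)$, and
\begin{equation}\label{eq:indirect}
\begin{gathered}
(a-I_+)\,a^{1/\eps}=(w-c_+)\,w^{1/\eps},\qquad
(b-I_-)\,b^{-1/\eps}=(a-I_-)\,a^{-1/\eps},\\
(H_+-g)\,g^{1/\eps}=(I_+-b)\,b^{1/\eps}.
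\end{gathered}
\end{equation}
The function $G$ is $C^1$, it is smooth away from $w_g$, and
\begin{equation}\label{eq:der}
G'(w)=\frac{c-w}{H-G}\,\frac Gw\,\Lambda^{1/\eps},\qquad
\Lambda=\begin{cases}w/G,& w\le w_g,\\ wb^2/(a^2G),& w>w_g.\end{cases}
\end{equation}
Hence $G$ increases on $(0,c]$, and it decreases on $[c,\infty)$ to the limit $p$.
\end{proposition}

\begin{proof}
Since $v''=\pm v'+\eps w$, the derivative $v'$ vanishes at most once along a flight, and it then changes from negative to positive. Once $w<I$ we have $v'\ge I-w>0$, so the threshold is reached. The flight crosses the reset line for the last time with $v'\ge0$, that is, with $w\le c$. This gives $G<c$.

Flights from $w\le c$ are direct. Let $w>c$. If the flight is direct, then $v$ attains its minimum at a point of height $v+I\ge I$, so the first quantity in~\eqref{eq:integrals} is at least $\eps I^{1+1/\eps}$. If it is indirect, this quantity equals $(I_+-a)a^{1/\eps}<\eps I^{1+1/\eps}$. Its initial value $(c_+-w)w^{1/\eps}$ decreases on $[c,\infty)$, which gives $w_g$ and the stated bound.

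Equations~\eqref{eq:direct} and~\eqref{eq:indirect} express the conservation of~\eqref{eq:integrals}. Differentiating~\eqref{eq:indirect} gives
\begin{equation}\label{eq:three}
\frac{da}{dw}=\frac{w-c}{a-I}\Big(\frac wa\Big)^{\frac1\eps-1},\qquad
\frac{db}{da}=-\frac{a-I}{I-b}\Big(\frac ba\Big)^{\frac1\eps+1},\qquad
\frac{dg}{db}=\frac{I-b}{H-g}\Big(\frac bg\Big)^{\frac1\eps-1}.
\end{equation}
Their product is~\eqref{eq:der}, and the direct case follows in the same way from~\eqref{eq:direct}. As $w\downarrow w_g$ we have $a,b\to I$, so $G$ and $G'$ are continuous at $w_g$. As $w\to\infty$ we have $a\to\infty$ and $b\to I_-$, so $G\to p$.
\end{proof}

\subsection{Regular flights and canard flights}
From now on $\eps$ is small, and limits are taken as $\eps\to0$ unless stated otherwise. The letter $C$ denotes positive constants which may change from line to line. These constants, and those implied by $O(\cdot)$, never depend on $\eps$, on $k$ or on the index $n$ used below. We measure an exponentially small or large quantity $x$ by the power $x^\eps$. For $x\ge0$ we set
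\[
\psi(x)=G(c_++x)-p ,
\]
which is a positive decreasing function.

\begin{proposition}\label{prop:est}
Let $K$ be a compact subset of $(I/c,1)$. The following estimates are uniform.
\begin{enumerate}
\item[(a)] $G(w)-w\to0$ on $(0,c]$, $G\to I$ on $[w_g,\infty)$, and $p\to I$. On compact subsets of $(0,c)$ \emph{(regular flights)}, $G'=1+O(\eps)$ and $G''=O(1)$.
\item[(b)] If $w=c_+-x$ with $x^\eps\in K$ \emph{(canards with head)}, then the flight is direct and
\[
G=cx^\eps+O(\eps),\qquad G'=-(1+O(\eps))\,\eps G/x,\qquad |G''/G'|\le C/x .
\]
\item[(c)] If $w=c_++x$ with $x^\eps\in K$ \emph{(headless canards)}, then $a=cx^\eps+O(\eps)$ and
\[
(x\psi)^\eps\to I/c,\qquad x\psi'/\psi=-1+O(\eps),\qquad x^2\psi''/\psi=2+O(\eps).
\]
\item[(d)] On compact subsets of $(c,\infty)$, $|G'(w)|^\eps\to I/w$.
\end{enumerate}
\end{proposition}

\begin{proof}
The estimates of $G$ and $p$ in (a) and (b) follow by raising~\eqref{eq:direct}, or the last equation of~\eqref{eq:indirect}, to the power $\eps$. Here we use $c_+-w\ge\eps c$ for $w\le c$, and $\eps I\le I_+-b\le2\eps I$. For a direct flight, \eqref{eq:der} reads
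\begin{equation}\label{eq:derdirect}
G'=\frac Gw\cdot\frac{c-w}{c_+-w}\cdot\frac{H_+-G}{H-G}.
\end{equation}
This formula and its logarithmic derivative give the rest of (a) and (b).

For $w=c_++x$ with $x>0$, we have $I_+<a<w$ and $a=w\,(x/(a-I_+))^\eps$. In cases (c) and (d) this shows first that $a-I_+$ is bounded away from $0$, and then that $a=wx^\eps+O(\eps)$. In case (d) we get $a\to w$ and $\Lambda\to I/w$, which proves (d).

In case (c), put $\beta=b-I_-$. When the first two equations of~\eqref{eq:indirect} are combined, the factor $a^{1/\eps}$ cancels:
\begin{equation}\label{eq:key}
x\,\beta=(a-I_+)(a-I_-)\,(b/w)^{1/\eps}.
\end{equation}
Thus $(x\beta)^\eps\to I/c$, and $\beta$ is exponentially small. With $\cD=x\,d/dx$, formulas~\eqref{eq:three} become
\[
\cD a=\frac{a(a-I_+)}{a-I}\cdot\frac{\eps c+x}{c_++x}=O(\eps),\qquad
\cD\log\beta=-\frac{a-I_+}{a-I_-}\cdot\frac{I_-+\beta}{c_++x}\cdot\frac{\eps c+x}{\eps I-\beta}=-1+O(\eps).
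\]
Applying $\cD$ to the second formula gives $\cD^2\log\beta=O(\eps)$, and so $\cD^2\beta=(1+O(\eps))\beta$. Next,
\[
g'=\frac gb\cdot\frac{I-b}{I_+-b}\cdot\frac{H_+-g}{H-g},
\]
so that $g'\to1/2$ and $g''=O(1/\eps)$ on $[I_-,I_-+\beta]$. Since $\psi=g(I_-+\beta)-g(I_-)$, we obtain
\[
\psi=g'(I_-)\,\beta\,(1+O(\beta/\eps)),\qquad
\cD\psi=-(1+O(\eps))\psi,\qquad \cD^2\psi=(1+O(\eps))\psi .
\]
This proves (c), because $x^2\psi''=\cD^2\psi-\cD\psi$.
\end{proof}

%---------------------------------------------------------------
\section{A ladder of canards within the spike-adding transition}
\label{sec:ladder}
%---------------------------------------------------------------
\subsection{Setup}
Fix $N\ge2$. In the singular limit, a burst starts at $w=I$, gains $k$ at each reset, and stops when $w>c$. The transition from $N$ to $N+1$ resets therefore takes place as $k$ decreases through
\[
\kb=(c-I)/N=\vres/N .
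\]

\begin{definition}
A \textit{burst} is the set of resets between two consecutive visits of an orbit to $\{v<0\}$. The \textit{signature} of a cycle lists the numbers of resets in its bursts over one period.
\end{definition}

\begin{definition}
System~\eqref{eq:model} has a \textit{canard connection with $q$ resets} if the $q$th reset of the orbit following $S_\eps^-$ puts it on $S_\eps^+$, that is, if $\Phi^{q-1}(p+k)=c_+$.
\end{definition}

For $k$ near $\kb$, the $N$th reset of a burst lands near $S_\eps^+$. The orbit may then follow $S_\eps^+$ down to the height $c-j\kb$, leave it to the right, and come back to it after $j$ further resets. This may happen several times within one burst.

\begin{definition}
An \textit{admissible chain} is a sequence $(j_1,\dots,j_r)$ of odd length, with $1\le j_l\le N-1$, such that
\[
\rho:=\prod_{l=1}^r\big(1-j_l\kb/c\big)>I/c .
\]
We associate with it the numbers
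\[
J=N+j_1+\dots+j_r,\qquad \sigma=\sqrt{\frac I{c\rho}}\in\big(\sqrt{I/c},1\big),\qquad
m=\Big\lceil\frac{c(1-\sigma)}{\kb}\Big\rceil\in\{1,\dots,N\}.
\]
The chain is \textit{non-resonant} if $c(1-\sigma)/\kb$ is not an integer.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $N\ge2$ and an admissible chain. There is $\gamma>0$ such that, for every small enough $\eps$, there are parameter values $k_1>k_2>\cdots\to k_\infty$ and a closed interval $\cL$, containing $[k_\infty,k_1]$ in its interior, with the following properties.
\begin{enumerate}
\item[(i)] At $k=k_n$ there is a canard connection with $nJ$ resets. As $\eps\to0$ we have $k_1\to\kb$, $(k_1-k_\infty)^\eps\to\sqrt{I\rho/c}$, $|\cL|/(k_1-k_\infty)\to3$ and, uniformly in $n\ge1$,
\begin{equation}\label{eq:law}
\frac{k_n-k_\infty}{k_1-k_\infty}=\Big(1-\cos\frac{\pi}{n+1}\Big)\big(1+O(\eps)\big).
\end{equation}
\item[(ii)] Suppose that the chain is non-resonant. There are open intervals $\Gamma_n\ni k_n$, with disjoint closures and total length at most $e^{-\gamma/\eps}(k_1-k_\infty)$, such that the following holds. Let $W_n$ be the closed interval between $\Gamma_{n+1}$ and $\Gamma_n$, and let $W_0$ be the part of $\cL$ above $\Gamma_1$. For $k\in W_n$, $n\ge0$, there is a hyperbolic attracting cycle with signature
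\[
(\underbrace{J,\dots,J}_{n},\,J+m).
\]
For $k\in\cL$ with $k<k_\infty$, there is one with signature $(J)$. In each case the cycle attracts the turning point $c$ and every $w\ge(1+2\eps)c$.
\item[(iii)] If in addition $\rho^2>I/c$, the cycle in (ii) attracts $(\vres,w)$ for Lebesgue-almost every $w>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:last}
The main case is the chain $(1)$, for which $J=N+1$. Its ladder ends with the birth of a stable $(N+1)$-reset cycle, and it is the stage of the transition discussed in the Introduction. This chain is always admissible and always satisfies $\rho^2>I/c$, because $c-\kb\ge(c+I)/2>\sqrt{cI}$. It is resonant only if $c^2I=(c-i\kb)^2(c-\kb)$ for some $1\le i\le N-1$. For each $N$ this excludes finitely many values of $\vres/I$. The chains $(2),\dots,(N-1)$ are also always admissible, so~\eqref{eq:law} holds for several ladders within the same transition when $N\ge3$.
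\end{remark}

\subsection{Analysis through a M\"obius return map}
We fix an admissible chain and a small number $\delta>0$, and we put $M=e^{\delta/\eps}$. We require
\begin{equation}\label{eq:delta}
\sigma e^{4\delta}<1,\qquad c\sigma(e^\delta-1)<\kappa,\qquad
e^{9\delta}<\min\Big\{\frac{c\rho^2}I,\ \frac c{c-\kb/2}\Big\},
\end{equation}
where $2\kappa$ is the distance from $c(1-\sigma)$ to $\kb\mathbb Z$. The second condition is imposed only for parts (ii) and (iii), and the third only for part (iii).

\subsubsection{Existence of a first canard connection}
Consider a burst which first reaches the threshold at the height $p+u$. Its position relative to $S_\eps^+$ after $J$ resets is
\[
Y(k,u)=\Phi^{J-1}(p+k+u)-c_+ .
\]

\begin{proposition}\label{prop:chain}
There is $k_1=k_1(\eps)\to\kb$ such that $Y(k_1,0)=0$, and $E:=-Y_u(k_1,0)$ is positive with $E^\eps\to1/\rho$. On the box $|k-k_1|,|u|\le1/(ME)$, the $J-1$ flights which define $Y$ are direct, $Y$ is smooth, and
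\begin{equation}\label{eq:Y}
Y_u=-E\,(1+O(\eps)),\qquad Y_k=-NE\,(1+O(\eps)),\qquad |Y_{uu}|\le CE^2/\eps .
\end{equation}
\end{proposition}

\begin{proof}
Let $w_i=\Phi^{i-1}(p+k+u)$. We call the $r$ integers $N,\ N+j_1,\ \dots,\ J-j_r$ the canard indices. For $k$ in a small fixed neighbourhood of $\kb$, put $\xi_J=c_+$. For $i=J-1,\dots,N$, solve $G(\xi_i)=\xi_{i+1}-k$, on the decreasing branch of $G$ if $i$ is a canard index and on the increasing branch otherwise. Proposition~\ref{prop:est}(a,b) shows that this is possible. At the $l$th canard index it gives
\[
G(\xi_i)=c-j_lk+o(1),\qquad (c_+-\xi_i)^\eps=1-j_lk/c+o(1),
\]
and the other flights are regular. In particular $\xi_N=c+o(1)$, whereas $w_N=I+Nk+o(1)$ for $u=0$. Both are continuous in $k$, so they agree at some $k_1=\kb+o(1)$. Then $Y(k_1,0)=0$.

By the chain rule,
\[
Y_u=\prod_{i=1}^{J-1}G'(w_i),\qquad Y_k=\sum_{l=1}^J\ \prod_{i=l}^{J-1}G'(w_i).
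\]
At $(k_1,0)$ the regular factors are $1+O(\eps)$. The $l$th canard factor is negative, with $|G'|^\eps\to(1-j_l\kb/c)^{-1}$. As $r$ is odd, $E>0$ and $E^\eps\to1/\rho$. The first $N$ terms of $Y_k$ equal $-E(1+O(\eps))$, and the others are exponentially smaller.

To extend this to the box, let $D_i=|G'(w_1)\cdots G'(w_{i-1})|$ at $(k_1,0)$, so that $1/2\le D_i\le2E$. We claim that $w_i$ moves by at most $CD_i/(ME)$ on the box. This is clear for $i=1$; assume it for $i$. If $i$ is a canard index and $x=c_+-w_i$, then $D_i/x\le CD_{i+1}/\eps\le CE/\eps$. Hence $w_i$ moves by at most $Cx/(\eps M)$. By Proposition~\ref{prop:est}(b), $G'(w_i)$ then changes by a factor $1+O(1/(\eps M))$. The same holds at a regular index. The claim for $i+1$ follows from the mean value theorem, and we have also obtained the first two estimates in~\eqref{eq:Y}. Finally,
\[
\frac{Y_{uu}}{Y_u}=\sum_{i=1}^{J-1}\frac{G''(w_i)}{G'(w_i)}\,\partial_uw_i=O(E/\eps).\qedhere
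\]
\end{proof}

\subsubsection{The return map}
Let $s>0$ be the unique solution of $E\psi(s)=s$. If $x^\eps\to\sigma'\in(I/c,1)$, then Proposition~\ref{prop:est}(c) gives $(E\psi(x)/x)^\eps\to(\sigma/\sigma')^2$. Hence $s^\eps\to\sigma$, and $sM^4\to0$ by~\eqref{eq:delta}. We take as a new parameter
\begin{equation}\label{eq:nu}
\nu=\frac{Y(k,0)}s,\qquad \frac{d\nu}{dk}=-\frac{NE}s\,(1+O(\eps)).
\end{equation}
Let $\cL$ be the interval around $k_1$ on which $-3\le\nu\le3$. It lies within the range of Proposition~\ref{prop:chain}, because $sM\to0$. We identify subsets of $\cL$ with their images under $\nu$. On the reset line we use the coordinate $y=(w-c_+)/s$, in which $\Phi^J$ becomes
\[
R(y)=\frac{Y(k,\psi(sy))}s=:\nu-f(y).
\]
We consider $R$ for $y\ge\ell$, where $\ell=sM^2\le M^{-2}$.

\begin{proposition}\label{prop:return}
Let $|\nu|\le3$. On $[\ell,\infty)$ the map $R$ is increasing, $f>0$ and $\partial_\nu R=1+O(\eps)$. On $[\ell,M]$,
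\begin{equation}\label{eq:f}
f=(1+O(\eps))\,y^{-1+O(\eps)},\qquad f'=-(1+O(\eps))\,\frac fy,\qquad f''=(2+O(\eps))\,\frac f{y^2}.
\end{equation}
In particular, on $[\ell,M]$ the map $R$ is strictly concave, and $yf$ and $y^2R'$ lie between $1/C$ and $C$. On compact subsets of $(0,\infty)$, $R$ is $O(\eps)$-close to $y\mapsto\nu-1/y$ in the $C^2$ norm.
\end{proposition}

\begin{proof}
For $y\in[\ell,M]$, the number $(sy)^\eps$ stays in a compact subset of $(I/c,1)$, because $\sigma^2>I/c$ and $\sigma e^\delta<1$. Integrating the estimate of $x\psi'/\psi$ gives $E\psi(sy)=s\,y^{-1+O(\eps)}$. Since $\eps|\log y|$ is bounded, the factor $y^{O(\eps)}$ lies between $1/C$ and $C$. As $\psi$ decreases, we get
\begin{equation}\label{eq:small}
E\psi(sy)\le C/M^2\qquad\text{for all }y\ge\ell .
\end{equation}
Thus~\eqref{eq:Y} applies at $(k,\psi(sy))$. The assertions now follow from Proposition~\ref{prop:est}(c) and the identities
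\[
f=\frac{Y(k,0)-Y(k,\psi)}s,\quad f'=-Y_u\psi',\quad
f''=-s\big(Y_u\psi''+Y_{uu}\psi'^2\big),\quad
\partial_\nu R=\frac{Y_k(k,\psi)}{Y_k(k,0)} .
\]
In $f''$, the ratio of the second term to the first is $O(E\psi/\eps)$, which is exponentially small by~\eqref{eq:small}.
\end{proof}

We write $d(y)=y-R(y)$. This function is strictly convex on $[\ell,M]$. If $\ell\le R(y)<y\le M$, then the chord of $R$ over $[R(y),y]$ has slope $d(R(y))/d(y)$. Concavity therefore gives
\begin{equation}\label{eq:chord}
R'(y)\le\frac{d(R(y))}{d(y)}\le R'(R(y)).
\end{equation}
These inequalities telescope along orbits, which will give bounds independent of the number of iterates.

\subsubsection{Location of the canard connections}
The minimum of $d$ on $[\ell,M]$ equals $2-\nu+O(\eps)$ and decreases strictly with $\nu$. It vanishes for a unique $\nu_\infty=2+O(\eps)$, and it is then attained at a point $y_*=1+O(\eps)$. On $[1/4,4]$ we have $d''=(2+O(\eps))y^{-3}$. Integrating twice from $y_*$, and then using $\partial_\nu R=1+O(\eps)$, we find
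\begin{equation}\label{eq:d}
d(y)=(1+O(\eps))\Big(\nu_\infty-\nu+\frac{(y-y_*)^2}y\Big)
\qquad\text{for }\nu\le\nu_\infty,\ \ \tfrac14\le y\le4 .
\end{equation}

For $-3\le\nu\le\nu_\infty$, define $y_1=\nu$ and, as long as $y_i\ge\ell$, $y_{i+1}=R(y_i)$. Then $y_i$ is the position, after $iJ$ resets, of the orbit following $S_\eps^-$. Each $y_i$ is a continuous, strictly increasing function of $\nu$ on its interval of definition, and $y_i(\nu_\infty)>y_*$. Put $\nu_1=0$. Suppose that $y_n$ vanishes at $\nu_n$. Then $y_{n+1}$ is defined from the parameter at which $y_n=\ell$ onwards, and at that parameter $y_{n+1}=\nu-f(\ell)<-1$. So $y_{n+1}$ has a unique zero $\nu_{n+1}\in(\nu_n,\nu_\infty)$. We let $k_n$ and $k_\infty$ be the values of $k$ which correspond to $\nu_n$ and $\nu_\infty$. At $k_n$ there is a canard connection with $nJ$ resets.

\begin{proposition}\label{prop:cheb}
Uniformly in $n\ge1$, we have $\nu_\infty-\nu_n=\big(2-2\cos\frac\pi{n+1}\big)(1+O(\eps))$.
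\end{proposition}

\begin{proof}
We compare with the classical recursion $\zeta_1=\mu$, $\zeta_{i+1}=\mu-1/\zeta_i$. For $\mu=2\cos\phi$ its solution is $\zeta_i=\sin((i+1)\phi)/\sin(i\phi)$, and for $\mu\ge2$ all its terms exceed $1$. Therefore
\begin{equation}\label{eq:sturm}
\zeta_1,\dots,\zeta_n>0\quad\Longleftrightarrow\quad\mu>2\cos\frac\pi{n+1}.
\end{equation}

Take $\nu=\nu_n$ and put $\tau=\nu_\infty-\nu_n$. The sequence $y_i$ decreases, and $f(y_{n-1})=\nu$ if $n\ge2$. Hence $1/3\le y_i\le5/2$ for $i<n$. Let $\lambda=1\pm A\eps$, with $A$ a large constant, and set
\[
z_i=1+\lambda(y_i-y_*),\qquad\mu=2-\lambda^2\tau .
\]
For $i<n$ we have $0<z_i\le3$ and, by~\eqref{eq:d},
\[
z_i-z_{i+1}=(1+O(\eps))\Big(\lambda\tau+\frac{(z_i-1)^2}{z_i+\lambda y_*-1}\Big),
\]
where the implied constant does not depend on $A$. Moreover,
\[
z_1=1+\lambda(\nu_\infty-y_*)-\lambda\tau,\qquad z_n=1-\lambda y_* .
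\]

Let $\lambda=1+A\eps$. If $A$ is large enough, then $\lambda y_*-1\ge A\eps/2$, and the denominator above is at least $(1+A\eps/6)z_i$. This absorbs the factor $1+O(\eps)$ and gives $z_i-z_{i+1}\le\lambda^2\tau+(z_i-1)^2/z_i$. Since also $\lambda(\nu_\infty-y_*)\ge1$, we obtain
\[
z_1\ge\mu,\qquad z_{i+1}\ge\mu-1/z_i,\qquad z_n<0 .
\]
If $\zeta_1,\dots,\zeta_n$ were all positive, induction would give $z_n\ge\zeta_n>0$. Hence $\mu\le2\cos\frac\pi{n+1}$ by~\eqref{eq:sturm}.

For $\lambda=1-A\eps$ the same computation reverses all three inequalities. Induction then gives $\zeta_i\ge z_i>0$ for $i\le n$, so $\mu>2\cos\frac\pi{n+1}$. Altogether,
\[
(1-A\eps)^2\,\tau\le2-2\cos\frac\pi{n+1}\le(1+A\eps)^2\,\tau .\qedhere
\]
\end{proof}

In particular $\nu_n\to\nu_\infty$ as $n\to\infty$. By~\eqref{eq:nu} we have $k_1-k_\infty=(2+O(\eps))\,s/(NE)$, and $(s/E)^\eps\to\sigma\rho=\sqrt{I\rho/c}$. This proves Theorem~\ref{thm:main}(i).

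\subsubsection{Existence of stable cycles with mixed bursts}
Assume now that the chain is non-resonant. Put $\omega=M^{-1/3}$, and let $\Gamma_n$ be the open interval on which $|y_n|<\omega$. For $n\ge2$ we have $f(y_{n-1})\le\nu_\infty+\omega$ on $\Gamma_n$, and so $y_{n-1}\ge1/3$. The intervals $\Gamma_n$ therefore have disjoint closures.

On $\Gamma_n$, $n\ge2$, write $d_i=y_i-y_{i+1}>0$. Then $d_{n-1}\ge1/4$ and $d_1+\dots+d_{n-1}\le3$. By~\eqref{eq:chord} and the Cauchy--Schwarz inequality,
\[
\frac{dy_n}{d\nu}\ge\frac12\sum_{i=2}^n\ \prod_{l=i}^{n-1}R'(y_l)
\ge\frac12\sum_{i=2}^n\frac{d_{n-1}}{d_{i-1}}\ge\frac{(n-1)^2}{24}.
\]
The total length of the $\Gamma_n$ in the parameter $\nu$ is thus at most $C\omega$, and we may take $\gamma=\delta/4$. On the window $W_n$ we have $y_{n+1}\le-\omega$ and, if $n\ge1$, $y_n\ge\omega$.

Let $T=[c_++sM,\infty)$. It contains $\Phi(c)$ and every $w\ge(1+2\eps)c$, so the next statement completes the proof of Theorem~\ref{thm:main}(ii).

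\begin{proposition}\label{prop:windows}
For $\nu\in W_n$, and for $\nu_\infty<\nu\le3$, there is a hyperbolic attracting cycle with the signature given in Theorem~\ref{thm:main}(ii), and it attracts all of $T$.
\end{proposition}

\begin{proof}
Let $w\in T$, and let $\tilde y_i$ be its position after $iJ$ resets. Then $0<\nu-\tilde y_1\le f(M)\le C/M$.

If $\nu>\nu_\infty$, the strictly concave increasing map $R$ has two fixed points $y_u<y_*<y_s$ in $[\ell,M]$, with $0<R'(y_s)<1$. Every $y>y_u$ converges to $y_s$. This gives the cycle with signature $(J)$.

Now let $\nu\in W_n$. We first show that
\begin{equation}\label{eq:exit}
\tilde y_1,\dots,\tilde y_n\ge\omega/2,\qquad -C/\omega\le\tilde y_{n+1}\le-\omega,\qquad (R^n)'(\tilde y_1)\le CM .
\end{equation}
This is immediate for $n=0$. For $n\ge1$ we have $y_1-y_2=f(\nu)\ge1/4$, so $\tilde y_1\ge(1-t)y_1+ty_2$ with $t=C/M$. Since $R$ is increasing and concave, induction gives
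\[
(1-t)y_i+ty_{i+1}\le\tilde y_i\le y_i\qquad(1\le i\le n).
\]
Now $y_n-y_{n+1}\le f(y_n)\le C/\omega$. Hence $\tilde y_n\ge\omega-C/(M\omega)\ge\omega/2$, and the first two assertions follow. For the third, note that $d(\tilde y_1)\ge1/5$. By~\eqref{eq:chord},
\[
(R^n)'(\tilde y_1)\le R'(\tilde y_n)\,\frac{d(\tilde y_n)}{d(\tilde y_1)}\le C\omega^{-3}=CM .
\]

The flights from $w$ and from $\tilde y_1,\dots,\tilde y_n$ are indirect, and by Proposition~\ref{prop:chain} the flights in between are direct. So the first $n$ bursts have $J$ resets each. The flight from $\tilde y_{n+1}$ is a canard with head, with $s\omega\le x\le Cs/\omega$. By Proposition~\ref{prop:est}(b) and~\eqref{eq:delta}, it satisfies $|G-c\sigma|\le\kappa/2$ and $|G'|\le C/(s\omega)$. By the definition of $m$ and $\kappa$,
\[
c\sigma+(m-1)\kb\le c-2\kappa,\qquad c\sigma+m\kb\ge c+2\kappa .
\]
This flight is therefore followed by $m-1$ regular flights, after which the orbit lies in $T'=[c+\kappa,c+2\kb]\subset T$. The last burst has $J+m$ resets, and $F=\Phi^{(n+1)J+m}$ maps $T$ into $T'$.

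On $T'$ we have $|G'|\le(I/c)^{1/\eps}$ by Proposition~\ref{prop:est}(d). Hence, on $T'$,
\[
|F'|\le(I/c)^{1/\eps}\cdot2E\cdot CM\cdot\frac C{s\omega}.
\]
This bound does not depend on $n$, and its $\eps$th power tends to $\sigma e^{4\delta/3}<1$. So $F$ is a contraction of $T'$, and its fixed point gives the cycle.
\end{proof}

\subsubsection{Attraction of almost every orbit}
\begin{proposition}\label{prop:ae}
If $\rho^2>I/c$, the cycle of Proposition~\ref{prop:windows} attracts almost every $w>0$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:est}(a), the interval $[I,c+2\kb]$ is forward invariant and every orbit enters it. Let $B$ be the closed, forward invariant set of its points which are not attracted to the cycle. The map $\Phi$ is $C^1$ with a single critical point, so preimages of null sets are null. It therefore suffices to prove that $|B|=0$.

The set $B$ misses $T$. It also misses every $w$ with $G(w)\ge c-\kb/2$, since then $\Phi(w)\in T$. Hence $B=B_1\cup B_2\cup B_3$, where
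\[
B_1=B\cap[I,\,c-\kb/4],\qquad B_2=B\cap[c,\,c_++s\ell),\qquad B_3=B\cap[c_++s\ell,\,c_++sM].
\]
We bound the three parts in turn.

On $[I,c-\kb/4]$ we have $\Phi'\ge1/2$, and orbits leave this interval within $2N$ steps. So
\begin{equation}\label{eq:B1}
|B_1|\le C\,(|B_2|+|B_3|).
\end{equation}

Let $w\in B_2$. If its flight is direct, then $\Lambda\ge c/(c-\kb/2)$, and $c_+-w$ is exponentially small by~\eqref{eq:direct}. If it is indirect, then $w_g<w<c_++s\ell$. As $a$ increases with $w$, Proposition~\ref{prop:est}(c) gives $a\le c\sigma^2e^{2\delta}+o(1)$, and hence $\Lambda\ge(c\rho^2/I)e^{-4\delta}+o(1)$. In both cases $w-c\ge\eps c/2$ and, by~\eqref{eq:delta}, $\Lambda\ge e^{5\delta}$. Formula~\eqref{eq:der} then gives $|\Phi'|\ge M^4$ on $B_2$. Since $\Phi$ is injective there,
\begin{equation}\label{eq:B2}
|B_2|\le M^{-4}|B| .
\end{equation}

For $B_3$ we use the coordinate $y$. Put $\eta_0=\ell$ and $\eta_i=R^{-1}(\eta_{i-1})$, as long as this preimage exists in $[\ell,M)$. If the sequence stops, we add the last term $M$. If it does not stop, then $\nu>\nu_\infty$ and $\eta_i\uparrow y_u$. In both cases the intervals $[\eta_{i-1},\eta_i)$ cover $B_3$ up to one point. On the $i$th interval, $R^i$ is the first iterate which falls below $\ell$. By~\eqref{eq:small} its values correspond to $w>c$. So $R^i$ maps the part of $B_3$ in this interval injectively into $B_2$.

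We have $R'\ge1/(CM^2)$ on $[\ell,M]$, which is enough for $i=1$. For $i\ge2$, observe that $R(z)<\ell$ implies $d(z)\ge1/10$. Indeed, this is clear if $z\ge1/8$, and otherwise $d(z)\ge f(1/8)-3$. So~\eqref{eq:chord} gives, on the $i$th interval,
\[
(R^i)'(y)\ge R'(y)\,\frac{d(R^{i-1}(y))}{d(y)}\ge\frac1{CM^2\,d(y)} .
\]
By convexity, $d\le d(\eta_{i-1})+d(\eta_i)$ there. For $i\ge1$ we have $d(\eta_i)=\eta_i-\eta_{i-1}$, except for the possible last term, where $d(M)\le M+4$. These numbers add up to at most $CM$. Summing over $i$ gives
\begin{equation}\label{eq:B3}
|B_3|\le CM^3|B_2| .
\end{equation}
Together, \eqref{eq:B1}--\eqref{eq:B3} give $|B|\le(C/M)|B|$, and so $|B|=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsubsection{Entropy along the ladder}
We now restrict to the chain $(1)$, so that $J=N+1$. Let $h(k)$ be the topological entropy of the unimodal map $\Phi$ on $[I,c+2\kb]$. Let $\theta_i$ be $+1$ or $-1$ according as $\Phi^i$ increases or decreases immediately to the left of $\Phi(c)$, and put $\Theta(t)=\sum_{i\ge0}\theta_it^i$. We use two results of Milnor and Thurston~\cite{mt}. First, the entropy equals $-\log t$, where $t$ is the smallest zero of $\Theta$ in $(0,1)$, and it vanishes if there is no such zero. Second, the entropy of $C^1$ unimodal maps is continuous in the $C^1$ topology.

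Define the polynomials
\[
P=1-\sum_{i=1}^{N}t^i,\qquad Q=1-\sum_{i=1}^{m-1}t^i,\qquad P_0=P+t^JQ,\qquad P_{n+1}=P+t^JP_n ,
\]
and let $t_\infty\in(0,1)$ be the positive zero of $P$.

\begin{proposition}\label{prop:entropy}
Suppose that the chain $(1)$ is non-resonant and that $\eps$ is small enough. Each $P_n$ has a smallest positive zero $t_n\le1$, and $t_n$ decreases strictly to $t_\infty$. We have $h=-\log t_n$ on $W_n$, and $h=-\log t_\infty$ on the part of $\cL$ below $k_\infty$. Each $\Gamma_n$ contains uncountably many $k$ for which $h(k)>0$ and the orbit of $c$ does not converge to a cycle.
\end{proposition}

\begin{proof}
Let $k\in W_n$. The proof of Proposition~\ref{prop:windows} gives the signs of $\Phi'$ along the orbit of $\Phi(c)$. They form a periodic sequence. One period consists of $n+1$ blocks $(-,+,\dots,+,-)$ of length $J$, followed by one block $(-,+,\dots,+)$ of length $m$. Hence
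\[
\Theta=\frac{(1+t^J+\dots+t^{nJ})P+t^{(n+1)J}Q}{1+t^{(n+1)J+m}}=\frac{P_n}{1+t^{(n+1)J+m}} .
\]
Below $k_\infty$ only the first block occurs, and $\Theta=P/(1-t^J)$.

On $(0,t_\infty]$ we have $Q>P\ge0$, so every $P_n$ is positive there. Since $P_0(1)=3-N-m\le0$, the zero $t_0\in(t_\infty,1]$ exists. If $t_n$ exists, then $P_{n+1}(t_n)=P(t_n)<0$, and so $t_\infty<t_{n+1}<t_n$. For $t_\infty<t<1$ we have $P_n(t)\to P(t)/(1-t^J)<0$ as $n\to\infty$. Therefore $t_n\to t_\infty$.

By continuity, $h$ takes on $\Gamma_n$ every value strictly between $-\log t_{n-1}$ and $-\log t_n$. If the orbit of $c$ converges to a cycle, then $(\theta_i)$ is eventually periodic. Such sequences account for only countably many values of $h$.
\end{proof}

\subsubsection{The passage from two resets to three}
Let $N=2$, so that $c-\kb=(c+I)/2$. The chain $(1)$ is non-resonant with $m=1$ exactly when $8c^2I>(c+I)^3$, that is, when
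\begin{equation}\label{eq:golden}
\vres<(1+\sqrt5)\,I .
\end{equation}
This covers the values $I=0.1$, $\vres=0.2$ of~\cite{dkr}. Under~\eqref{eq:golden}, the signatures met in Theorem~\ref{thm:main} as $k$ decreases are
\[
(4),\quad(3,4),\quad(3,3,4),\quad(3,3,3,4),\quad\dots,\quad(3).
\]
Here $P=1-t-t^2$ and $P_0=(1-t)(1-t^2)$, so the entropy goes from $0$ to $\log\frac{1+\sqrt5}2$ across $\cL$. We finally show that it changes nowhere else in the transition.

\begin{proposition}\label{prop:two}
Let $N=2$ and assume~\eqref{eq:golden}. There is $\kappa_0>0$ such that, for small enough $\eps$ and $|k-\kb|\le\kappa_0$, we have $h(k)=0$ if $k$ lies above $\cL$, and $h(k)=\log\frac{1+\sqrt5}2$ if $k$ lies below $\cL$.
\end{proposition}

\begin{proof}
Take $\kappa_0\le\kb/10$. Fix $w\ge c_++s$, and put $u=G(w)-p\in(0,s/E]$. The flight from $\Phi(w)$ is regular, and $\xi=\Phi^2(w)$ satisfies $\xi\ge c-\kb/4$ and $\partial_k\xi\ge1$. We have $Y(k,u)=G(\xi)+k-c_+$.

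If $|Y|\le3s$, then $G(\xi)=c-k+o(1)$. By Proposition~\ref{prop:est}(a,b), $\xi$ then lies on the decreasing branch of $G$ and its flight is a canard with head. So $Y_k=G'(\xi)\,\partial_k\xi+1<0$. Thus, as $k$ increases, $Y$ can cross the levels $s$ and $-3s$ only downwards. By Proposition~\ref{prop:return}, $Y>s$ at $\nu=3$ and $Y<-3s$ at $\nu=-3$. It follows that $Y>s$ below $\cL$ and $Y<-3s$ above $\cL$.

Below $\cL$, the interval $[c_++s,\infty)$ is therefore invariant under $\Phi^3$, and it contains $\Phi(c)$ in its interior. The signs of $\Phi'$ come in blocks $(-,+,\pm)$, so that $\Theta=(1-t-t^2)\sum_{i\ge0}\pm t^{3i}$. The second factor has no zero with $t^3<1/2$. Hence the smallest zero of $\Theta$ is $(\sqrt5-1)/2$.

Above $\cL$, write $\chi_i=\Phi^i(c)$. Then $\chi_2<c$ and $\chi_4<c_+-3s$. Also $\chi_3>c$, because $\xi$ increases with $k$ and $u$, and $\xi>c$ at $(k_1,0)$. If $\chi_4\le c$, then $\Phi$ maps each of the intervals $[\chi_3,\chi_1]$ and $[\chi_2,\chi_4]$ into the other. So $\Theta=(1-t)/(1+t^2)$ and $h=0$.

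If $\chi_4>c$, let $U=[c,\chi_4]$. On $U$ we have $|G'|\le C/s$ by~\eqref{eq:derdirect}, and $G\ge c\sigma+o(1)$. Since $m=1$, it follows that $\Phi(U)\subset T'$. Hence $\Phi^3(U)$ is an interval of length at most $C(I/c)^{1/\eps}$ with end point $\chi_3$. Now $G(\chi_3)=c-k+o(1)$, so $(c_+-\chi_3)^\eps=1-k/c+o(1)$, which stays above $I/c$ by a fixed amount. Proposition~\ref{prop:est}(b) then gives $|G'|^\eps=c/(c-k)+o(1)$ on all of $\Phi^3(U)$. Therefore, on $U$,
\[
|(\Phi^4)'|^\eps\le\frac I{\sigma(c-k)}+o(1)=\sigma\,\frac{c-\kb}{c-k}+o(1)<1,
\]
provided $\kappa_0$ is small. So $\Phi^4$ is a decreasing contraction on $U$ with $\Phi^4(c)=\chi_4$, and it maps $U$ into $(c,\chi_4]$. The series $\Theta$ is the same as on $W_0$, and again $h=0$.
\end{proof}

%---------------------------------------------------------------
\section{Comparison with smooth systems}
\label{sec:comp}
%---------------------------------------------------------------
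Two features of the ladder are familiar from smooth unimodal families. Cycles of periods $4,7,10,\dots$ preceding a cycle of period $3$ belong to the universal ordering of Metropolis, Stein and Stein~\cite{mss}. Accumulation at the rate $n^{-2}$ on a saddle-node bifurcation is the scaling of type-I intermittency~\cite{pm}. Neither fact determines the positions of the first windows, nor their widths. In the AIF model, formula~\eqref{eq:law} holds from $n=1$ onwards, and in the non-resonant case the windows fill the interval $(k_\infty,k_1)$ in the limit.

The reason is the identity~\eqref{eq:key}, which is an instance of the balance between repulsion and attraction along a canard~\cite{bcdd}. The two slow manifolds repel and attract at the same rate, and $w$ moves along both at the same speed. Up to a slowly varying factor, the distance from $S_\eps^-$ at the end of a headless canard is thus inversely proportional to the distance from $S_\eps^+$ at its beginning. An odd number of canards with head then reverses the orientation, and the result is $y\mapsto\nu-1/y$.

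M\"obius return maps also occur, exactly, in periodically forced Riccati equations such as the $\theta$-neuron; see~\cite{alex} for a recent study of their canards. There, an elliptic map is conjugate to a rotation and has no attracting cycle. In system~\eqref{eq:model} the rotation is interrupted. When $y$ becomes negative, the orbit fires $m$ extra spikes and returns close to $y=\infty$. This reinjection supplies the contraction, and the rotation angle determines the number of bursts in a period.

%---------------------------------------------------------------
\section{Conclusion and perspectives}
\label{sec:conc}
%---------------------------------------------------------------
For small $\eps$ and $N\ge2$, we have shown that the last stage of spike-adding in system~\eqref{eq:model} contains infinitely many canard connections, whose relative positions tend to $\cos(\pi/(n+1))$. Away from resonance, and outside exponentially thin gaps around these connections, almost every orbit converges to one explicit cycle. For the transition $2\leftrightarrow(4)(\cdot)\leftrightarrow3$ of~\cite{dkr}, under condition~\eqref{eq:golden}, the ladder leads from the stable $4$-reset cycle to the stable $3$-reset cycle and carries the whole change of entropy.

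Our results are asymptotic. We have not made the constants explicit, so we make no claim for a given value such as $\eps=0.05$. Inside the gaps $\Gamma_n$ we have proved only what is stated in Proposition~\ref{prop:entropy}, and the exponential order of the set of chaotic parameters remains to be found.

The mechanism suggests two extensions, neither of which is proved here. If the slope of $|v|$ for $v<0$ is changed to $-\alpha$, the same computation formally leads to $y\mapsto\nu-y^{-\alpha}$, and hence to a deformation of~\eqref{eq:law}. On the other hand, the two rates agree for any even convex nonlinearity. We therefore expect the Chebyshev law to hold in the quadratic model as well, as long as the adaptation does not depend on the voltage.

\end{document}
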